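\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\Asp}{A^{\mathrm{split}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{When does a bipartite spin glass split into two\\ Sherrington--Kirkpatrick models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pressure of a mean field bipartite ferromagnet is a convex combination of two Curie--Weiss pressures at suitable temperatures. We ask whether this splitting survives disorder, with Sherrington--Kirkpatrick (SK) pressures in their place. We consider Ising spins in zero field, divided into finitely many parties with connected two-body interactions, and we assume no convexity. The glassy counterpart of the splitting formula is an identity in the replica symmetric approximation and a lower bound for the true pressure. We prove that it is exact if and only if the model is paramagnetic or balanced, that is, all spins feel the same total variance of the couplings.

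The reason is a rigidity property of the SK model itself: its Parisi measures at two different temperatures below the critical one are never dilations of one another. Near the transition we compute the error of the splitting and the leading effect of replica symmetry breaking, both at fifth order. At zero temperature the splitting is exact only for balanced models. In particular, Stojnic's lower bound on the $\ell^\infty\to\ell^1$ norm of a large Gaussian matrix is strict at every fixed aspect ratio other than one.
\end{abstract}

\section{Introduction}

Mean field systems made of several interacting groups of spins are a common language for neural networks, statistical inference and models of interacting populations. They need one order parameter for each group, and in the presence of disorder each of these is a function. It is therefore useful to know when their thermodynamics can be read off from that of a single group.

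For ferromagnets there is a neat answer. Barra, Galluzzi, Guerra, Pizzoferrato and Tantari \cite{BGGPT} solve the fully interacting bipartite ferromagnet by a Hamilton--Jacobi interpolation which starts from two independent Curie--Weiss models and contains a free parameter $a$. In their Remark 2, which extends \cite{BGG}, they tune $a$ so that the velocity field vanishes. The pressure then splits into a convex combination of two Curie--Weiss pressures. They go on to treat the spin glass in the replica symmetric approximation, but do not return to this splitting. A decomposition of a similar kind is known for neural networks, again at the replica symmetric level \cite{BGGT}. Here we ask whether the free parameter can be tuned so that the \emph{true} pressure of the spin glass splits into Sherrington--Kirkpatrick (SK) pressures.

Much has been learned in the meantime. The pressure of multi-species spin glasses was found in \cite{BCMT,Pan} under a convexity assumption, and without it, in zero field, by Chen, Issa and Mourrat \cite{CIM}. Lower bounds in terms of one-species models were obtained by Stojnic \cite{Sto} for the bipartite ground state, by Issa \cite{Issa} for exchangeable species, and by Bates and Sohn \cite{BS} for balanced models, in which every spin feels the same total variance. The last bound is now known to be an equality \cite[Section 9]{CIM}. So balance is sufficient for a reduction to one species. We know of no result in the converse direction.

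We work throughout with Ising spins in zero field and with connected two-body interactions among any finite number of parties, convex or not. We optimize the comparison with independent SK models over all admissible temperatures, and prove that in the glassy phase the resulting formula is exact only for balanced models. This holds at every temperature of that phase, including zero. The failure is entirely due to replica symmetry breaking, since the replica symmetric version of the formula is always an identity. At positive temperature, an exact splitting would force the Parisi measures of the SK models involved to be dilations of one another. Using Lopatto's theorem that their support is an interval \cite{Lop}, we show that this cannot happen at two different temperatures. We also find the exact size of the failure near the critical point.

Section 2 treats the ferromagnet. It is short, and recasts the known splitting as a variational principle. Section 3 treats the spin glass: the results are stated together with the model, and then proved by means of two sum rules and a comparison principle for the heat equation.

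\section{Ferromagnetic case}

\subsection{The Model}

The $N$ spins $\sigma_i=\pm1$ are divided into $K\ge2$ parties $I_1,\dots,I_K$ of sizes $N_s$, with $N_s/N\to\alpha_s>0$. The interaction is given by a symmetric $K\times K$ matrix $S$ with nonnegative entries. \emph{In all our theorems $S$ is connected}, meaning that the graph with edges $\{s,r\}$ for $S_{sr}>0$ is connected. We write $\one=(1,\dots,1)$ and
\[
M_{sr}=S_{sr}/\alpha_s,\qquad d=M\one,\qquad \rho=\text{the Perron eigenvalue of }M .
\]
The model is \emph{balanced} if $d_s$ does not depend on $s$. To compare it with independent parties we introduce
\[
L_b=\diag(\alpha_sb_s)-S,\qquad \cB=\{b\in\mathbb R^K:\ L_b\text{ is positive semidefinite}\}.
\]
For a vector $v$ with positive entries put $b_s(v)=(Mv)_s/v_s$. Then $b(v)\in\cB$, because
\begin{equation}\label{eq:L}
x\cdot L_{b(v)}x=\frac12\sum_{s,r}S_{sr}v_sv_r\Big(\frac{x_s}{v_s}-\frac{x_r}{v_r}\Big)^2 .
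\end{equation}
In particular $d$ and $\rho\one$ belong to $\cB$. Three elementary facts will be used.
\begin{itemize}
\item The set $\cB$ is closed. It lies in $(0,\infty)^K$, since every row of $L_b$ has a nonzero off-diagonal entry.
\item Testing against the Perron vector gives $\max_sb_s\ge\rho$ for $b\in\cB$, and $\min_sb_s(v)\le\rho$.
\item If $L_bx=0$ for some nonzero $x\ge0$, then $x$ is positive by connectedness and $b=b(x)$. By \eqref{eq:L}, the kernel of $L_b$ is then the line through $x$.
\end{itemize}

The ferromagnet has Hamiltonian $-\frac N2\,m\cdot Sm$, where $m_s=N_s^{-1}\sum_{i\in I_s}\sigma_i$. Let $A^F(S)$ be its limiting pressure, and let $A^{CW}(b)$ be the Curie--Weiss pressure at inverse temperature $b$.

\begin{theorem}\label{th:ferro}
For every connected $S$,
\[
A^F(S)=\min_{b\in\cB}\sum_s\alpha_sA^{CW}(b_s).
\]
\end{theorem}

\begin{remark}
For two parties with proportions $\alpha$ and $1-\alpha$, the numbers $b_s(v)$ are the inverse temperatures $\beta'_\sigma,\beta'_\tau$ of \cite[Section 2.3]{BGGPT}, with $a^2=(1-\alpha)v_2/(\alpha v_1)$. The value of $a$ selected there is a minimizer.
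\end{remark}

\subsection{Sum rule}

Let $\mathsf s(m)$ be the entropy of a spin with mean $m$. By Laplace's method, for every $b\in\cB$,
\[
A^F(S)=\max_{m\in[0,1]^K}\Big\{\sum_s\alpha_s\Big(\frac{b_s}2m_s^2+\mathsf s(m_s)\Big)-\frac12\,m\cdot L_bm\Big\}\le\sum_s\alpha_sA^{CW}(b_s).
\]
If $\rho\le1$, the choice $b=\rho\one$ makes both sides equal to $\ln2$. If $\rho>1$, a maximizer $\bar m$ is nonzero and satisfies $\bar m_s=\tanh((M\bar m)_s)$, so it is positive. Take $b=b(\bar m)$. Then $L_b\bar m=0$, and $\bar m_s=\tanh(b_s\bar m_s)$ is the Curie--Weiss magnetization at $b_s$. Equality follows, and Theorem \ref{th:ferro} is proved.

\section{Disordered case: Broken replica symmetry}

\subsection{The Model}

With independent standard Gaussian couplings $J_{ij}$, let
\[
H_N(\sigma)=-\sum_{s,r}\sqrt{\frac{NS_{sr}}{2N_sN_r}}\sum_{i\in I_s,\,j\in I_r}J_{ij}\sigma_i\sigma_j .
\]
Its covariance is $\frac N2\,q\cdot Sq$, where $q_s=N_s^{-1}\sum_{i\in I_s}\sigma_i\sigma_i'$. The quenched pressure and the ground state energy are
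\[
A(S)=\lim_{N\to\infty}\frac1N\E\ln\sum_\sigma e^{-H_N(\sigma)},\qquad
e(S)=\lim_{N\to\infty}\frac1N\E\max_\sigma(-H_N(\sigma))=\lim_{\beta\to\infty}\frac{A(\beta^2S)}\beta .
\]
The first limit exists by \cite{CIM}, and the others follow since the entropy per spin is at most $\ln 2$. For a single party with $S=\beta^2$ these quantities are $A^{SK}(\beta)$ and $\beta P_*$, where $P_*\approx0.763$.

Let $\phi(w)=\E\tanh^2(z\sqrt w)$, with $z$ a standard Gaussian. The replica symmetric approximation is
\[
A^{RS}(S)=\ln2+\sum_s\alpha_s\E\ln\cosh\big(z\sqrt{(M\bar q)_s}\big)+\frac14(\one-\bar q)\cdot S(\one-\bar q),\qquad \bar q_s=\phi\big((M\bar q)_s\big).
\]
We take $\bar q=0$ in the paramagnetic case $\rho\le1$, and the unique positive solution if $\rho>1$. (The function $\phi$ increases and $\phi(w)/w$ decreases strictly from $1$ to $0$. Existence follows by iterating from a small multiple of the Perron vector, and uniqueness by looking at the largest ratio between two solutions.) For a single party we write $A^{SK}_{RS}(\beta)$.

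The glassy counterpart of the formula in Theorem \ref{th:ferro} is
\begin{equation}\label{eq:split}
\Asp(S)=\max_{b\in\cB}\Big\{\sum_s\alpha_sA^{SK}\big(\sqrt{b_s}\big)-\frac14\one\cdot L_b\one\Big\}.
\end{equation}
The last term is the difference between the annealed pressures of the two systems. As usual, disorder turns the minimum into a maximum.

\begin{theorem}\label{th:main}
Let $S$ be connected.
\begin{enumerate}
\item[(i)] If $A^{SK}$ is replaced by $A^{SK}_{RS}$, the right side of \eqref{eq:split} equals $A^{RS}(S)$. Moreover,
\[
\Asp(S)\le A(S)\le A^{RS}(S).
\]
\item[(ii)] $A(S)=\Asp(S)$ if and only if $\rho\le1$ or the model is balanced.
\end{enumerate}
\end{theorem}

The main point is the ``only if'' in (ii). The balanced case is due to \cite{BS,CIM}, and the bound $A\le A^{RS}$ is a quick consequence of \cite{CIM}. The ``only if'' rests on a property of the SK model alone.

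\begin{theorem}\label{th:rigid}
Let $1<\beta<\beta'$. There is no $\kappa>0$ such that the map $q\mapsto\kappa q$ sends the Parisi measure of the zero-field SK model at $\beta$ to the one at $\beta'$.
\end{theorem}

Near the transition the three pressures separate at fifth order.

\begin{theorem}\label{th:crit}
Fix a connected $S_c$ with $\rho=1$. Let $v>0$ be the Perron vector of its matrix $M$, put $\omega_k=\sum_s\alpha_sv_s^k$, and normalize $v$ by $\omega_2=\omega_3$. For $S=(1+\epsilon)S_c$ and $\epsilon\downarrow0$,
\[
A(S)=A^{RS}(S)-\frac{\omega_4^2}{\omega_3}\,\frac{\epsilon^5}{720}+O(\epsilon^6),\qquad
\Asp(S)=A^{RS}(S)-\omega_5\,\frac{\epsilon^5}{720}+O(\epsilon^6).
\]
\end{theorem}

By the Cauchy--Schwarz inequality $\omega_4^2\le\omega_3\omega_5$, with equality exactly when $v=\one$, that is, for balanced models. For one party, expansions of this type are classical in the physics literature \cite{CR}.

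\begin{theorem}\label{th:gs}
For every connected $S$ we have $e(S)\ge P_*\sum_s\alpha_s\sqrt{d_s}$, with equality if and only if the model is balanced.
\end{theorem}

\begin{remark}
The spin glass of \cite{BGGPT} has $S_{11}=\alpha\beta_\sigma^2$, $S_{22}=(1-\alpha)\beta_\tau^2$ and $S_{12}=\alpha(1-\alpha)\beta_{\sigma\tau}^2$. For $\beta_{\sigma\tau}>0$ and every $a>0$, Theorem \ref{th:main} gives
\[
A\ge\alpha A^{SK}\Big(\sqrt{\beta_\sigma^2+a^2\alpha\beta_{\sigma\tau}^2}\Big)+(1-\alpha)A^{SK}\Big(\sqrt{\beta_\tau^2+a^{-2}(1-\alpha)\beta_{\sigma\tau}^2}\Big)-\frac{\beta_{\sigma\tau}^2}4\Big(a\alpha-\frac{1-\alpha}a\Big)^2 .
\]
When $\rho>1$, some $a$ gives equality if and only if $\beta_\sigma^2+(1-\alpha)\beta_{\sigma\tau}^2=\beta_\tau^2+\alpha\beta_{\sigma\tau}^2$.
\end{remark}

\begin{remark}
Let $J$ be an $N_1\times N_2$ matrix of independent standard Gaussians, with $N_2/N_1\to\delta\in(0,\infty)$. For the purely bipartite model, Theorem \ref{th:gs} says that
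\[
\lim\frac{\E\max_{\sigma,\tau}\sum_{i,j}J_{ij}\sigma_i\tau_j}{N_1\sqrt{N_2}+N_2\sqrt{N_1}}\ge P_*,
\]
with equality only at $\delta=1$. The inequality is due to Stojnic \cite{Sto}, who took the closeness of his upper bounds as a hint that it might be sharp.
\end{remark}

\subsection{Preliminaries: The Parisi functional}

It is convenient to measure pressures from their annealed values. We set
\[
G(S)=\ln2+\tfrac14\one\cdot S\one-A(S),\qquad g(b)=\ln2+\tfrac b4-A^{SK}(\sqrt b),
\]
and define $G^{RS}$ and $g^{RS}$ in the same way. Then $\Asp$ corresponds to $\min_{b\in\cB}\sum_s\alpha_sg(b_s)$. This minimum is attained, since $g$ is continuous, nonnegative and tends to infinity.

Let $\cQ$ be the set of bounded, nondecreasing, right-continuous paths $h:[0,1)\to[0,\infty)$. Integrals of paths are over $[0,1)$. We identify $h$ with its law $\mu$, and write $\mu(t)=\mu([0,t])$. For $T\ge\sup h$ consider the Parisi equation and its diffusion,
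\[
\Phi_t+\tfrac12\big(\Phi_{xx}+\mu(t)\Phi_x^2\big)=0,\quad\Phi(T,x)=\ln\cosh x,\qquad dX_t=\mu(t)\Phi_x(t,X_t)\,dt+dB_t,\quad X_0=0,
\]
where $B$ is a Brownian motion. Put
\[
\psi(\mu)=\frac T2-\Phi(0,0),\qquad\Gamma_\mu(t)=\E\,\Phi_x(t,X_t)^2,\qquad\cF_b(h)=\psi(h)-\frac1{4b}\int h^2 .
\]
Increasing $T$ only adds a constant to $\Phi$, so these do not depend on $T$. We use the following known results.

\medskip\noindent\textbf{(P1) Calculus} \cite{AC1,Chen,JT}; see also \cite[Section 2]{Lop}. The function $\Phi$ is nonnegative and even in $x$, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le1$. Its $x$-derivatives of positive order are continuous and bounded, uniformly in $\mu$ for bounded $T$. Under weak convergence of $\mu$, the functions $\Phi$ and $\Gamma_\mu$ converge uniformly. Along $X$ we have $d\Phi_x=\Phi_{xx}dB$ and $d\Phi_{xx}=-\mu\Phi_{xx}^2dt+\Phi_{xxx}dB$, and
\begin{equation}\label{eq:Gamma}
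\Gamma_\mu'(t)=\E\,\Phi_{xx}(t,X_t)^2=\Phi_{xx}(0,0)^2+\int_0^t\E\big[\Phi_{xxx}^2-2\mu(t')\Phi_{xx}^3\big](t',X_{t'})\,dt' .
\end{equation}
For $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$,
\begin{equation}\label{eq:der}
\cF_b(\mu_1)-\cF_b(\mu_0)=\frac12\int_0^1d\lambda\int_0^T\Big(\frac tb-\Gamma_{\mu_\lambda}(t)\Big)\big(\mu_1(t)-\mu_0(t)\big)\,dt .
\end{equation}
The map $h\mapsto\psi(h)$ is Lipschitz in $L^1$.

\medskip\noindent\textbf{(P2) One party.} We have $g(b)=\max_{h\le b}\cF_b(h)$ \cite{Gue,Tal}, with a unique maximizer $h_b$ \cite{AC2}. The law of $h_b/b$ is the Parisi measure at $\beta=\sqrt b$. On the support of the law of $h_b$ we have $\Gamma_{h_b}(t)=t/b$ \cite{AC1}. If $b\le1$ then $h_b=0$ \cite{ALR}. If $b>1$, the support is an interval $[0,c]$ with $c>0$ \cite[Theorem 1.1]{Lop}.

\medskip\noindent\textbf{(P3) Convex models} \cite{BCMT,Pan}; see \cite[Theorem 1.1]{CIM0} for this form. If $S$ is positive semidefinite,
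\[
G(S)=\sup_{p\in\cQ^K}\Big\{\sum_s\alpha_s\psi\big((Mp)_s\big)-\frac14\int p\cdot Sp\Big\}.
\]
The supremum may be restricted to paths with $p_s\le1$, where it is attained by compactness in $L^1$.

\medskip\noindent\textbf{(P4) General models} \cite[Theorem 1.1, Propositions 2.2 and 2.5]{CIM}. For every $S$,
\[
G(S)=\sup_{p\in\cQ^K}\inf_{h\in\cQ^K}\Big\{\sum_s\alpha_s\Big(\psi(h_s)-\frac12\int p_sh_s\Big)+\frac14\int p\cdot Sp\Big\}.
\]
(The variables $t,q'_s,p_s$ of \cite{CIM} are our $1/2,h_s/2,\alpha_sp_s$.) Moreover $\psi$ is convex as a function of the path, a fact also proved in \cite{Ho}, and
\begin{equation}\label{eq:convex}
\psi(h')\ge\psi(h)+\frac12\int(\Gamma_h\circ h)\,(h'-h).
\end{equation}
The cited propositions give \eqref{eq:convex} for step paths, and it extends to $\cQ$ by (P1).

\begin{lemma}\label{le:trunc}
If $T_0\ge\min\{b,2(b-1)_+\}$, then $\cF_b(h\wedge T_0)\ge\cF_b(h)$, strictly unless $h\le T_0$. In particular $h_b$ is the unique maximizer of $\cF_b$ on all of $\cQ$.
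\end{lemma}

\begin{proof}
Along $X$ the process $\Phi_{xx}+\Phi_x^2$ has drift $(1-\mu)\Phi_{xx}^2\ge0$ and final value $1$. Hence $\Gamma_\mu'\le\E\Phi_{xx}\le1-\Gamma_\mu$, and so $\Gamma_\mu(t)\le1-e^{-t}\le\min\{1,2t/(2+t)\}$ for every $\mu$. Thus $\Gamma_\mu(t)<t/b$ for $t>T_0$, and \eqref{eq:der} gives the claim.
\end{proof}

\subsection{First step: Sum rules}

We bound $G(S)$ from both sides by a sum of one-party functionals minus a remainder. For the upper bound we interpolate towards independent parties, as in \cite{BGGPT,Sto,Issa,BS}, but we stop halfway. The halfway model is always convex, and it keeps a remainder that can be read in terms of paths.

\begin{lemma}\label{le:sum}
Let $b\in\cB$. For every $h\in\cQ^K$, with $p_s=\Gamma_{h_s}\circ h_s$,
\begin{equation}\label{eq:low}
G(S)\ge\sum_s\alpha_s\cF_{b_s}(h_s)-\frac14\int p\cdot L_bp .
\end{equation}
On the other hand, there is $y\in\cQ^K$ such that
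\begin{equation}\label{eq:up}
G(S)\le\sum_s\alpha_s\cF_{b_s}(b_sy_s)-\frac18\int y\cdot L_by .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\diag(\alpha_sb_s)$. For the given $p$, the infimum in (P4) is attained at $h$, by \eqref{eq:convex}. Substituting $S=D-L_b$ and using $\frac{b_s}4p_s^2-\frac12p_sh_s\ge-h_s^2/(4b_s)$ gives \eqref{eq:low}.

For $t\in[0,1]$ the matrix $S+tL_b=(1-t)S+tD$ has nonnegative entries. At finite $N$, Gaussian integration by parts gives
\[
\frac d{dt}G_N(S+tL_b)=\frac14\langle q\cdot L_bq\rangle_t\ge0,
\]
where $\langle\cdot\rangle_t$ is the quenched average over two replicas. Hence $G(S)\le G(S')$, where
\[
S'=\tfrac12(D+S)=D-\tfrac12L_b .
\]
This matrix is positive semidefinite, because $|x\cdot Sx|\le|x|\cdot S|x|\le x\cdot Dx$, with $|x|$ taken entrywise. Let $p\le\one$ now be a maximizer in (P3) for $S'$, and set $y=D^{-1}S'p\in\cQ^K$. The argument of $\psi$ for party $s$ is then $b_sy_s$. Since $(p-y)\cdot S'(p-y)\ge0$,
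\[
p\cdot S'p\ge2y\cdot S'p-y\cdot S'y=y\cdot Dy+\tfrac12\,y\cdot L_by .
\]
Inserting this in (P3) gives \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, given Theorem \ref{th:rigid}]
(i) Let $\hat q(b)$ be the replica symmetric overlap of one party at $\beta=\sqrt b$. It vanishes for $b\le1$ and increases for $b>1$. We have $g^{RS}(b)=\cF_b(b\hat q(b))$, where the argument is a constant path. By stationarity, $(g^{RS})'=\hat q^2/4$.

Put $\bar b=b(\bar q)$ if $\rho>1$ and $\bar b=\rho\one$ otherwise. In both cases $L_{\bar b}\bar q=0$ and $\bar q_s=\hat q(\bar b_s)$. The definition of $A^{RS}$ then reads $G^{RS}(S)=\sum_s\alpha_sg^{RS}(\bar b_s)$. Since $\bar q\cdot L_b\bar q=\sum_s\alpha_s(b_s-\bar b_s)\bar q_s^2$, we get
\begin{equation}\label{eq:RS}
\sum_s\alpha_sg^{RS}(b_s)=G^{RS}(S)+\frac14\,\bar q\cdot L_b\bar q+\frac14\sum_s\alpha_s\int_{\bar b_s}^{b_s}\big(\hat q(x)^2-\hat q(\bar b_s)^2\big)\,dx .
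\end{equation}
For $b\in\cB$ each term after $G^{RS}(S)$ is nonnegative, and all of them vanish at $\bar b$. This proves the replica symmetric identity.

The bound $\Asp\le A$ follows from \eqref{eq:up} and Lemma \ref{le:trunc}. The bound $A\le A^{RS}$ follows from \eqref{eq:low} with $b=\bar b$ and $h_s\equiv\bar b_s\bar q_s$, for which $p=\bar q$.

(ii) Suppose that $\rho\le1$ or that the model is balanced. In \eqref{eq:low} take $b=\rho\one$ and $h_s=h_\rho$ for all $s$. In the first case $p=0$. In the second, $p$ is proportional to $\one$ and $L_b\one=0$. So $G(S)\ge g(\rho)$, which gives $A=\Asp$.

Conversely, suppose that $\rho>1$ and $G(S)=\sum_s\alpha_sg(b_s)$ for some $b\in\cB$. By \eqref{eq:up} and Lemma \ref{le:trunc},
\[
b_sy_s=h_{b_s}\ \text{ for every }s,\qquad L_by=0\ \text{ almost everywhere}.
\]
Some $b_s$ is at least $\rho$, so $y$ is nonzero on a set of positive measure. The kernel of $L_b$ is therefore spanned by a positive vector, and the paths $y_s$ are positive multiples of one another. None of them vanishes identically, so all $b_s>1$. Their laws are the Parisi measures at $\sqrt{b_s}$, and Theorem \ref{th:rigid} forces the $b_s$ to be equal. Then the $y_s$ are equal too, so $L_b\one=0$. This says that $d=b$, and the model is balanced.
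\end{proof}

\subsection{Second step: The heat equation and the rigidity of Parisi measures}

We show that dilating the order parameter pushes the local field outwards in the likelihood ratio order. The following statement holds for any measure, optimal or not.

\begin{proposition}\label{pr:mlr}
Let $\nu$ be a probability measure on $[0,1]$, and let $\nu_c$ be its image under $t\mapsto ct$. Let $P_c$ be the density of $X_c$ for $\mu=\nu_c$ and $T=c$. If $0<c<c'$, then $P_{c'}/P_c$ is even and strictly increasing on $[0,\infty)$.
\end{proposition}

Let $\cC$ be the class of even, convex, smooth functions whose derivatives of positive order are bounded. Write $V\preceq W$ if $V'\le W'$ on $[0,\infty)$, and set
\[
\cC_m=\{V\in\cC:\ V'''+2mV'V''\le0\text{ on }[0,\infty)\}.
\]
Then $\cC_m\subset\cC_{m'}$ for $m'\le m$, and $\ln\cosh\in\cC_1$. For $m\ne0$, of either sign, define the Cole--Hopf evolution
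\[
\sT_{m,\tau}V(x)=\frac1m\ln\E\,e^{mV(x+z\sqrt\tau)} .
\]

\begin{lemma}\label{le:heat}
The operator $\sT_{m,\tau}$ maps each of $\cC$, $\cC_0$ and $\cC_m$ into itself. If $V,W\in\cC_m$, $V\preceq W$ and $\tau'\ge\tau$, then $\sT_{m,\tau'}V\preceq\sT_{m,\tau}W$.
\end{lemma}

The preservation of $\cC_0$ goes back to Ellis and Newman \cite{EN}. Shape inequalities of this kind, and the factorization of $P_c$ used below, are applied to a fixed measure in \cite{Lop}. Our use of them is to compare different dilations.

\begin{proof}
Let $V,W\in\cC$, $u=\partial_x\sT_{m,\tau}V$ and $\tilde u=\partial_x\sT_{m,\tau}W$. Both are odd in $x$ and solve Burgers' equation $u_\tau=\frac12u_{xx}+muu_x$. These functions and their $x$-derivatives are polynomials in tilted Gaussian averages of derivatives of $V$ or $W$. They are therefore bounded, and continuous up to $\tau=0$. Each of $f=u_x,\ u_{xx},\ u_\tau,\ u-\tilde u$ solves
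\[
f_\tau=\tfrac12f_{xx}+muf_x+\xi f,
\]
with bounded coefficient $\xi=mu_x,\ 3mu_x,\ mu_x,\ m\tilde u_x$ respectively. The maximum principle preserves the sign of $u_x$ on the line. The other three functions vanish at $x=0$, so it preserves their signs on $[0,\infty)$.

Membership of $\sT_{m,\tau}V$ in $\cC_m$ is the condition $u_\tau\le0$ on $[0,\infty)$. This proves the first claim. Under the assumptions of the second, $u(\tau',x)\le u(\tau,x)\le\tilde u(\tau,x)$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:mlr}]
Let $m=\nu([0,1))$, and let $\Phi^c$ be the solution for $\nu_c$. Along a Brownian path, $d\Phi^c=\Phi_x^c\,dB-\frac12\nu_c(t)(\Phi^c_x)^2dt$. By Girsanov's theorem, the logarithm of the density of the law of $X$ with respect to Wiener measure is
\[
\int_0^c\nu_c(t)\,d\Phi^c(t,B_t)=m\ln\cosh B_c-\int_{[0,1)}\Phi^c(ct,B_{ct})\,\nu(dt).
\]
Hence
\[
P_c(x)=\frac{e^{-x^2/2c}}{\sqrt{2\pi c}}\,(\cosh x)^m\,e^{-U^c(x)},\qquad
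e^{-U^c(x)}=\E\Big[e^{-\int_{[0,1)}\Phi^c(ct,B_{ct})\,\nu(dt)}\,\Big|\,B_c=x\Big].
\]
All factors are even, and the ratio of the Gaussian factors is strictly increasing on $[0,\infty)$. It is thus enough to show that $U^c-U^{c'}$ is nondecreasing on $[0,\infty)$.

If the restriction of $\nu$ to $[0,1)$ is approximated weakly by measures of the same mass, then $U^c$ converges pointwise, by (P1) and bounded convergence. We may therefore assume that this restriction is $\sum_{j=1}^na_j\delta_{t_j}$, with $a_j>0$ and $0<t_1<\dots<t_n<t_{n+1}=1$. Put $m_j=a_1+\dots+a_j$ for $j\le n$, and $\Phi_j^c=\Phi^c(ct_j,\cdot)$.

We first go backward in time. We have $\Phi^c_{n+1}=\ln\cosh\in\cC_1$ and
\[
\Phi_j^c=\sT_{m_j,\,c(t_{j+1}-t_j)}\Phi_{j+1}^c .
\]
As $j$ decreases, so does $m_j$, and the classes $\cC_{m_j}$ grow. Lemma \ref{le:heat} gives, by downward induction,
\begin{equation}\label{eq:back}
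\Phi_j^c,\ \Phi_j^{c'}\in\cC_{m_j}\subset\cC_0,\qquad\Phi_j^{c'}\preceq\Phi_j^c .
\end{equation}

We now go forward. Define
\[
e^{-U_j^c(x)}=\E\Big[e^{-\sum_{i<j}a_i\Phi_i^c(B_{ct_i})}\,\Big|\,B_{ct_j}=x\Big],
\]
so that $U_1^c=0$ and $U^c_{n+1}=U^c$. Let $\lambda_j=t_j/t_{j+1}$, which does not depend on $c$. Given $B_{ct_{j+1}}=x$, the variable $B_{ct_j}$ is Gaussian with mean $\lambda_jx$ and variance $ct_j(1-\lambda_j)$. By the Markov property,
\[
U_{j+1}^c(x)=\Big[\sT_{-1,\,ct_j(1-\lambda_j)}\big(U_j^c+a_j\Phi_j^c\big)\Big](\lambda_jx).
\]
The class $\cC_0$ is a convex cone, is invariant under rescaling of $x$, and is contained in $\cC_{-1}$. By \eqref{eq:back} and Lemma \ref{le:heat}, upward induction gives $U_j^c,U_j^{c'}\in\cC_0$ and $U_j^{c'}\preceq U_j^c$. The case $j=n+1$ is what we needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
Put $b=\beta^2$ and $b'=\beta'^2$, and suppose that the two Parisi measures are dilations of one another. By (P2), the laws of $h_b$ and $h_{b'}$ are then $\nu_c$ and $\nu_{c'}$ for one measure $\nu$ with support $[0,1]$. Moreover $\Gamma_{\nu_c}(t)=t/b$ on $[0,c]$ and $\Gamma_{\nu_{c'}}(t)=t/b'$ on $[0,c']$. In particular $c\ne c'$.

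Since $\Gamma_{\nu_c}$ is linear on $[0,c]$, the integrand in \eqref{eq:Gamma} vanishes almost everywhere there. Letting $t\uparrow c$, where $\Phi=\ln\cosh$, gives the known endpoint relation \cite{CR,Lop}
\begin{equation}\label{eq:end}
\frac{\nu([0,1))}2=\frac{\int_0^\infty\sinh^2x\,\sech^6x\,P_c(x)\,dx}{\int_0^\infty\sech^6x\,P_c(x)\,dx}.
\end{equation}
The same relation holds for $c'$, with the same left side. But the right side is strictly increasing in $c$. Indeed, it is the mean of $\sinh^2x$ under a probability density on $(0,\infty)$, and by Proposition \ref{pr:mlr} increasing $c$ multiplies this density by a strictly increasing function. This is a contradiction.
\end{proof}

\subsection{Third step: The critical region}

We begin with one party. For $b>1$ put $w=b\hat q(b)$. Then
\begin{equation}\label{eq:b}
\frac1b=\frac{\phi(w)}w=1-2w+\frac{17}3w^2+O(w^3).
\end{equation}
By the inverse function theorem, $w$ and $\hat q$ are smooth functions of $b$ in a right neighbourhood of $1$, with derivative $1/2$ at $1$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2[0,1]$. Put $\ell(x)=x^2-\frac13$, so that $\|\ell\|^2=4/45$. To a path $\eta\in\cQ$ we associate
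\[
f_\eta(x)=\int_0^1\max\{x,\eta(u)\}\,du-1,\qquad0\le x\le1 .
\]

\begin{lemma}\label{le:exp}
Fix $R\ge5$. There is $C$ such that, for $b>1$ close to $1$ and every $\eta\in\cQ$ with $\eta\le R$,
\begin{equation}\label{eq:exp}
\cF_b(w\eta)-g^{RS}(b)\le w^4(f_\eta,\ell)-\tfrac12(1-Cw)\,w^3\|f_\eta\|^2+Cw^6 .
\end{equation}
If $\eta\le1+Rw$, the reverse inequality holds with $C$ replaced by $-C$. If in addition $|f_\eta|\le Rw$, then $|\Gamma_{w\eta}(t)-t/b|\le Cw^3$ for $t\le w+Rw^2$.
\end{lemma}

\begin{proof}
Take $T=Rw$. All error terms are uniform over probability measures $\mu$ on $[0,T]$ and over $t\le T$. Let $\sm_1,\sm_2$ be the first two moments of $\mu$, let $k(t)=\int_0^t\mu(t')dt'$, and let $\chi=\Phi_{xx}(0,0)$.

\emph{Expansion of $\Gamma'_\mu$.} By the Parisi equation and (P1), each $x$-derivative of $\Phi$ is within $O(w)$ of the same derivative of $\ln\cosh$. By parity,
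\[
\Phi_{xx}=1+O(w+x^2),\qquad\Phi_{xxx}=-2x+O(w|x|+|x|^3).
\]
We have $|X_t-B_t|\le t$. Also $\E X_t^2=t+O(w^2)$, by It\^o's formula and $|\Phi_x|\le|x|$. So $\E\Phi_{xxx}^2=4t+O(w^2)$ and $\E\Phi_{xx}^3=1+O(w)$, and \eqref{eq:Gamma} becomes
\[
\Gamma_\mu'(t)=\chi^2+2t^2-2k(t)+O(wk(t)+w^3).
\]
Integrating gives $\Gamma_\mu(t)=\chi^2t-\int(t-t')_+^2\,\mu(dt')+O(w^3)$. The equation for $d\Phi_{xx}$ gives
\[
\chi=1-\Gamma_\mu(T)+\int_0^T\mu(t)\Gamma_\mu'(t)\,dt=1-\int\Gamma_\mu\,d\mu=1-\chi^2\sm_1+\sm_2-\sm_1^2+O(w^3).
\]
Hence $\chi=1-\sm_1+\sm_1^2+\sm_2+O(w^3)$, and
\begin{equation}\label{eq:G1}
\Gamma'_\mu(t)=1-2\big(\sm_1+k(t)\big)+3\sm_1^2+2\sm_2+2t^2+O(wk(t)+w^3).
\end{equation}

\emph{Comparison with the replica symmetric point.} Let $\mu_0=\delta_w$, let $\mu_1$ be the law of $w\eta$, and put $F(t)=\int\max\{t,w\eta\}-\max\{t,w\}$. Then $F'(t)=\mu_1(t)-\mu_0(t)$ almost everywhere and $F(T)=0$. Integrating \eqref{eq:der} by parts,
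\begin{equation}\label{eq:parts}
\cF_b(w\eta)-g^{RS}(b)=\frac12\int_0^1d\lambda\int_0^T\Big(\Gamma'_{\mu_\lambda}(t)-\frac1b\Big)F(t)\,dt .
\end{equation}
For the measure $\mu_\lambda$ we have
\[
\sm_1+k(t)=\max\{t,w\}+\lambda F(t),\qquad\sm_1=w+\lambda F(0),\qquad\sm_2=w^2+2\lambda\int_0^TF .
\]
On $[0,w]$ the function $F$ is convex and nondecreasing, so $2F(t)-F(2t)\le F(0)\le F(t)$ for $t\le w/2$. Integration gives $w|F(0)|\le5\int_0^T|F|$. With \eqref{eq:b} and \eqref{eq:G1} we obtain
\begin{equation}\label{eq:G2}
\Gamma'_{\mu_\lambda}(t)-\frac1b=2\Big(t^2-\frac{w^2}3\Big)-2(t-w)_+-2\lambda F(t)+O\Big(w(t-w)_++w|F(t)|+\int_0^T|F|+w^3\Big).
\end{equation}
Insert this in \eqref{eq:parts}, and use $(\int|F|)^2\le T\int F^2$ and $w^3|F|\le wF^2+w^5$. The result is
\[
\cF_b(w\eta)-g^{RS}(b)=\int_0^TF(t)\Big[t^2-\frac{w^2}3-(1+O(w))(t-w)_+\Big]dt-\frac{1+O(w)}2\int_0^TF^2+O(w^6).
\]
Since $F(wx)=wf_\eta(x)$ for $x\le1$, the interval $[0,w]$ gives the two main terms of \eqref{eq:exp}.

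On $[w,T]$ we have $F\ge0$, and the square bracket equals $\frac23w^2-(1+O(w))(t-w)$. It is at most $w^2$, and it is negative for $t>w+w^2$. This interval therefore contributes at most $\int_w^{w+w^2}(w^2F-F^2/4)\le w^6$, which proves \eqref{eq:exp}.

If $\eta\le1+Rw$, then on $[w,T]$ the function $F$ is at most $Rw^2$ and vanishes beyond $w+Rw^2$. The contribution of $[w,T]$ is then $O(w^6)$ in absolute value, which gives the reverse inequality. If also $|f_\eta|\le Rw$, then \eqref{eq:G2} with $\lambda=1$ is $O(w^2)$ for $t\le w+Rw^2$. The last claim follows by integration.
\end{proof}

For small $\theta>0$ define the trial path
\[
\eta_\theta(u)=\frac u{2\theta}\quad(u<2\theta),\qquad\eta_\theta(u)=1+\frac{2\theta}{3(1-2\theta)}\quad(u\ge2\theta).
\]
A direct computation gives $f_{\eta_\theta}=\theta\ell$. By \eqref{eq:b} we have $2(b-1)\le5w$ for $b$ near $1$, so Lemma \ref{le:trunc} allows truncation at $5w$. Maximizing the right side of \eqref{eq:exp} over $f_\eta$, and using $\eta_w$ for the opposite bound, we find
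\begin{equation}\label{eq:one}
g(b)-g^{RS}(b)=\tfrac2{45}w^5+O(w^6).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:crit}]
Let $\bar b=b(\bar q)$, $w_s=\bar b_s\bar q_s$ and $W_k=\sum_s\alpha_sw_s^k$.

\emph{The replica symmetric solution.} The self-consistency equations give $\bar q_s\ge\bar q_r/C$ whenever $S_{sr}>0$, so all the $\bar q_s$ are comparable. From $\min_s\bar b_s\le1+\epsilon\le\max_s\bar b_s$ we get $\min_s\bar q_s\le\hat q(1+\epsilon)\le\max_s\bar q_s$. Thus $\bar q_s$, $w_s$ and $\bar b_s-1$ are all of exact order $\epsilon$.

Let $M_c$ be the matrix $M$ of $S_c$. The vector $w$ solves $w=(1+\epsilon)M_c\phi(w)$, with $\phi$ applied entrywise. Hence $w-M_cw=O(\epsilon^2)$, so $w=xv+O(\epsilon^2)$ with $x$ of order $\epsilon$. Pairing the equation with the left eigenvector $(\alpha_sv_s)$ gives $\epsilon x\omega_2=2x^2\omega_3+O(\epsilon^3)$. Therefore $w=\frac\epsilon2v+O(\epsilon^2)$, and it remains to prove that
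\begin{equation}\label{eq:goal}
G-G^{RS}=\frac2{45}\frac{W_4^2}{W_3}+O(\epsilon^6),\qquad\min_{b\in\cB}\sum_s\alpha_sg(b_s)-G^{RS}=\frac2{45}W_5+O(\epsilon^6).
\end{equation}

\emph{Lower bound on $G$.} Use \eqref{eq:low} with $b=\bar b$, $h_s=w_s\eta_\theta$ and $\theta=W_4/W_3$. For a large fixed $R$, all parts of Lemma \ref{le:exp} apply. The last part gives $p=\eta_\theta\bar q+O(\epsilon^3)$. As $L_{\bar b}\bar q=0$, the remainder in \eqref{eq:low} is $O(\epsilon^6)$. Hence
\[
G-G^{RS}\ge\Big(W_4\theta-\frac12W_3\theta^2\Big)\|\ell\|^2-C\epsilon^6=\frac2{45}\frac{W_4^2}{W_3}-C\epsilon^6 .
\]

\emph{Upper bound on $G$.} Take $y$ from \eqref{eq:up} with $b=\bar b$. Put $\eta_s=\min\{y_s/\bar q_s,5\}$, $f_s=f_{\eta_s}$ and $\bar f=W_3^{-1}\sum_s\alpha_sw_s^3f_s$. By Lemma \ref{le:trunc}, $\cF_{\bar b_s}(\bar b_sy_s)\le\cF_{\bar b_s}(w_s\eta_s)$. Moreover,
\[
\|f_s-f_r\|^2\le\int(\eta_s-\eta_r)^2\le\int\Big(\frac{y_s}{\bar q_s}-\frac{y_r}{\bar q_r}\Big)^2 .
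\]
By \eqref{eq:L} and connectedness, the remainder in \eqref{eq:up} is at least $C^{-1}\epsilon^2\sum_s\|f_s-\bar f\|^2$. Now apply \eqref{eq:exp} to each party, and use $\sum_s\alpha_sw_s^3\|f_s\|^2\ge W_3\|\bar f\|^2$:
\[
G-G^{RS}\le W_4(\bar f,\ell)-\frac{1-C\epsilon}2W_3\|\bar f\|^2+\sum_s\Big(C\epsilon^4\|f_s-\bar f\|-\frac{\epsilon^2}C\|f_s-\bar f\|^2\Big)+C\epsilon^6 .
\]
The first two terms together are at most $\frac2{45}W_4^2/W_3+O(\epsilon^6)$, and each summand is at most $O(\epsilon^6)$. This proves the first half of \eqref{eq:goal}.

\emph{The splitting formula.} The choice $b=\bar b$ and \eqref{eq:one} give the upper bound in the second half of \eqref{eq:goal}. Let $b^*$ be a minimizer. Since $g\ge g^{RS}$, this upper bound shows that each integral in \eqref{eq:RS} is $O(\epsilon^5)$ at $b=b^*$. The function $\hat q^2$ is nondecreasing, and its derivative is at least $\epsilon/C$ within distance $\epsilon/C$ of $\bar b_s$. It follows that $b^*_s=\bar b_s+O(\epsilon^2)$. By \eqref{eq:RS} and \eqref{eq:one},
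\[
\sum_s\alpha_sg(b_s^*)\ge G^{RS}+\sum_s\alpha_s(g-g^{RS})(b_s^*)=G^{RS}+\frac2{45}W_5+O(\epsilon^6).\qedhere
\]
\end{proof}

\subsection{Fourth step: The ground state}

A strict inequality need not survive the limit $\beta\to\infty$, so Theorem \ref{th:gs} requires its own argument. For a nonnegative $\gamma\in L^1[0,1)$ define
\[
\cP(\gamma)=\sup_u\E\Big[\,\Big|B_1+\int_0^1\gamma(t)u_t\,dt\Big|-\frac12\int_0^1\gamma(t)(u_t^2+t)\,dt\Big],
\]
where $u$ ranges over progressively measurable processes with $|u|\le1$. This functional is Lipschitz in $L^1$. Its minimum over nondecreasing $\gamma$ is $P_*$ \cite{AC3}. The minimizer $\gamma_*$ is unique \cite{CHL} and not identically zero \cite{ACZ}.

Let $y\in\cQ$ satisfy $y\le1$ and have distribution function $\zeta$. By the control representation of \cite{AC2}, the quantity $\beta^{-1}(\ln2+\beta^2/4-\cF_{\beta^2}(\beta^2y))$ is given by the same formula, with $\gamma=\beta\zeta$ and with $|x|$ replaced by the larger function $\beta^{-1}\ln(2\cosh\beta x)$. Thus
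\begin{equation}\label{eq:ctrl}
\ln2+\beta^2/4-\cF_{\beta^2}(\beta^2y)\ge\beta\,\cP(\beta\zeta).
\end{equation}
We also need that, for $t_0<1$,
\begin{equation}\label{eq:cut}
\cP(\gamma)\ge\cP(\gamma\,1_{[0,t_0]})-\sqrt{1-t_0}.
\end{equation}
To see this, take any control $u$, put $Z=B_{t_0}+\int_0^{t_0}\gamma u$, and replace $u$ after $t_0$ by the sign of $Z$ (taken to be $1$ at $Z=0$). The expected absolute value is then at least $\E|Z|+\int_{t_0}^1\gamma$, and the cost after $t_0$ is at most $\int_{t_0}^1\gamma$. Finally, $\E|Z|\ge\E|Z+B_1-B_{t_0}|-\sqrt{1-t_0}$.

\begin{proof}[Proof of Theorem \ref{th:gs}]
Apply \eqref{eq:up} to the model $\beta^2S$ with $b=\beta^2d$. Let $D$, $S'=\beta^2(S+\frac12L_d)$, $p$ and $y$ be as in its proof. Since $L_d\one=0$, the matrix $D^{-1}S'$ is stochastic, so $y\le\one$. Let $\zeta_s$ be the distribution function of $y_s$, and let $\gamma_s^\beta=\beta\sqrt{d_s}\,\zeta_s$. By \eqref{eq:up} and \eqref{eq:ctrl},
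\begin{equation}\label{eq:zero}
\frac{A(\beta^2S)}\beta\ge\sum_s\alpha_s\sqrt{d_s}\,\cP(\gamma_s^\beta)+\frac\beta{16}\sum_{s,r}S_{sr}\int(y_s-y_r)^2 .
\end{equation}
This proves the inequality. For balanced models, the proof of Theorem \ref{th:main} gives $A(\beta^2S)=A^{SK}(\beta\sqrt\rho)$, so equality holds.

For the converse we first bound $\gamma_s^\beta$ in $L^1$. For $0<\lambda<1$, use $p/\lambda$ as a trial path in (P3) for $\lambda S'$. This leaves the arguments of $\psi$ unchanged, and gives the second inequality in
\[
(1-\sqrt\lambda)\,e(S')\ge A(S')-A(\lambda S')\ge\frac{1-\lambda}4\Big(\one\cdot S'\one-\frac1\lambda\int p\cdot S'p\Big).
\]
The first holds because $-H_N\le-\sqrt\lambda H_N+(1-\sqrt\lambda)\max(-H_N)$. Letting $\lambda\uparrow1$, we get $\one\cdot S'\one-\int p\cdot S'p\le2e(S')=O(\beta)$. Since $p\cdot S'p\le\one\cdot S'p=\one\cdot Dy$, this implies $\beta^2\sum_s\alpha_sd_s\int(1-y_s)=O(\beta)$. In other words, $\int_0^1\gamma_s^\beta=O(1)$.

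By Helly's theorem and Fatou's lemma, along some sequence $\beta\to\infty$ each $\gamma_s^\beta$ converges to a nondecreasing integrable function $\gamma_s$. The convergence holds at the continuity points of $\gamma_s$ and in $L^1[0,t_0]$ for every $t_0<1$.

Suppose now that equality holds in the theorem. By \eqref{eq:zero}, $\cP(\gamma_s^\beta)\to P_*$ for every $s$, and $\beta\int(y_s-y_r)^2\to0$ whenever $S_{sr}>0$. Apply \eqref{eq:cut} to $\gamma_s^\beta$, and let $\beta\to\infty$ and then $t_0\uparrow1$. We obtain $\cP(\gamma_s)\le P_*$, so $\gamma_s=\gamma_*$ for every $s$.

Let $S_{sr}>0$, and let $0<t<t'<1$ be continuity points of $\gamma_*$ with $\gamma_*(t)>0$. Chebyshev's inequality gives
\[
\beta\zeta_s(t)\le\beta\zeta_r(t')+\frac\beta{(t'-t)^2}\int(y_s-y_r)^2 .
\]
In the limit, $\gamma_*(t)/\sqrt{d_s}\le\gamma_*(t')/\sqrt{d_r}$. Letting $t'\downarrow t$ yields $d_r\le d_s$. By symmetry and connectedness, the model is balanced.
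\end{proof}

\section{Conclusions and Outlooks}

The free parameter of the mechanical interpolation can absorb one ratio between the order parameters of two parties. This is enough when the order parameters are numbers, as in the ferromagnet and in the replica symmetric approximation. With broken replica symmetry they are functions, and a single ratio could match them only if two SK Parisi measures had the same shape. We have shown that, in zero field and below the critical temperature, the shape determines the temperature. The splitting formula is therefore exact precisely for paramagnetic and for balanced models. For all other connected models, $A^{RS}-A$ is strictly smaller than the weighted sum of the corresponding corrections of the independent SK models at $\bar b$. Near the transition the ratio of the two tends to $\omega_4^2/(\omega_3\omega_5)$.

Two questions are left open. Our comparison principle uses the symmetry $x\to-x$ of the local field, so external fields, for which the pressure has recently been identified \cite{BM}, need a further idea. Also, our results concern the pressure and the interpolation as a whole. We have not shown that the overlaps of an unbalanced model fail to be proportional under its own Gibbs measure, although we expect this throughout the glassy phase.

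\begin{thebibliography}{99}

\bibitem{ALR} M. Aizenman, J. L. Lebowitz, D. Ruelle, \emph{Some rigorous results on the Sherrington--Kirkpatrick spin glass model}, Comm. Math. Phys. 112 (1987).

\bibitem{AC1} A. Auffinger, W.-K. Chen, \emph{On properties of Parisi measures}, Probab. Theory Related Fields 161 (2015).

\bibitem{AC2} A. Auffinger, W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Comm. Math. Phys. 335 (2015).

\bibitem{AC3} A. Auffinger, W.-K. Chen, \emph{Parisi formula for the ground state energy in the mixed $p$-spin model}, Ann. Probab. 45 (2017).

\bibitem{ACZ} A. Auffinger, W.-K. Chen, Q. Zeng, \emph{The SK model is infinite step replica symmetry breaking at zero temperature}, Comm. Pure Appl. Math. 73 (2020).

\bibitem{BCMT} A. Barra, P. Contucci, E. Mingione, D. Tantari, \emph{Multi-species mean field spin glasses. Rigorous results}, Ann. Henri Poincar\'e 16 (2015).

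\bibitem{BGGPT} A. Barra, A. Galluzzi, F. Guerra, A. Pizzoferrato, D. Tantari, \emph{Mean field bipartite spin models treated with mechanical techniques}, arXiv:1310.5901.

\bibitem{BGG} A. Barra, G. Genovese, F. Guerra, \emph{Equilibrium statistical mechanics of bipartite spin systems}, J. Phys. A 44 (2011).

\bibitem{BGGT} A. Barra, G. Genovese, F. Guerra, D. Tantari, \emph{How glassy are neural networks?}, J. Stat. Mech. (2012).

\bibitem{BS} E. Bates, Y. Sohn, \emph{Balanced multi-species spin glasses}, arXiv:2507.06522.

\bibitem{BM} J. Boursier, J.-C. Mourrat, \emph{Free energy of non-convex multi-species Ising spin glasses with external fields}, arXiv:2610.18350.

\bibitem{CIM0} H.-B. Chen, V. Issa, J.-C. Mourrat, \emph{The convex structure of the Parisi formula for multi-species spin glasses}, arXiv:2508.06397.

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.

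\bibitem{Chen} W.-K. Chen, \emph{Variational representations for the Parisi functional and the two-dimensional Guerra--Talagrand bound}, Ann. Probab. 45 (2017).

\bibitem{CHL} W.-K. Chen, M. Handschy, G. Lerman, \emph{On the energy landscape of the mixed even $p$-spin model}, Probab. Theory Related Fields 171 (2018).

\bibitem{CR} A. Crisanti, T. Rizzo, \emph{Analysis of the $\infty$-replica symmetry breaking solution of the Sherrington--Kirkpatrick model}, Phys. Rev. E 65 (2002).

\bibitem{EN} R. S. Ellis, C. M. Newman, \emph{Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability}, Trans. Amer. Math. Soc. 237 (1978).

\bibitem{Gue} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. 233 (2003).

\bibitem{Ho} F.-H. Ho, \emph{A concavity theorem for the Parisi PDE}, arXiv:2606.15432.

\bibitem{Issa} V. Issa, \emph{Existence and uniqueness of permutation-invariant optimizers for Parisi formula}, preprint (2024).

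\bibitem{JT} A. Jagannath, I. Tobasco, \emph{Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Related Fields 167 (2017).

\bibitem{Lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756, version of October 2026.

\bibitem{Pan} D. Panchenko, \emph{The free energy in a multi-species Sherrington--Kirkpatrick model}, Ann. Probab. 43 (2015).

\bibitem{Sto} M. Stojnic, \emph{Asymmetric Little model and its ground state energies}, arXiv:1306.3978.

\bibitem{Tal} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. 163 (2006).

\end{thebibliography}

\end{document}
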